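# A short proof of the copula density theorem for v-transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of McNeil's theorem describing how a copula density changes under componentwise v-transformation and under componentwise stochastic inversion. The two parts of the theorem are shown to be a single integral identity, read in opposite directions. The identity follows from the univariate fact that stochastic inversion preserves uniformity, which is verified by evaluating two integrals. No joint distribution function is differentiated, no Jacobian is calculated and no smoothness is assumed. Brief proofs are also given of the characterization of v-transforms by generators and of the form of the copula of a v-transform.

## 1 Introduction

In this paper, we show that the multivariate theory of v-transforms requires no calculus beyond the univariate case. Our principal aim is to simplify the proof of Theorem 3 of McNeil (2021). We regard this as the main theorem of that paper, since it supplies the joint densities, conditional densities and likelihoods of the time series models developed there. A secondary aim is to give comparably short proofs of its Theorems 1 and 2. All three theorems keep their original numbers.

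A v-transform $\mathcal V$ is a v-shaped map of the unit interval that preserves the uniform distribution. It links the quantile level $U$ of a financial return to the quantile level $V=\mathcal V(U)$ of a measure of its magnitude. It is inverted stochastically by making a suitably weighted random choice between the two preimages of $V$. The main theorem says that v-transforming the components of a random vector averages its density over preimages, while inverting them independently turns a density $c(\mathbf v)$ into $c(\mathcal V(u_1),\ldots,\mathcal V(u_d))$.

Uniformity-preserving maps were studied by Porubský, Šalát and Strauch (1988). V-transforms are combined with vine copulas by Bladt and McNeil (2022) and by Dias, Han and McNeil (2024); the latter obtain their version of the density theorem by adapting the original proof. Maps with more branches are treated by Hofert and Pang (2025), by McNeil, Nešlehová and Smith (2025) and by McNeil and Nešlehová (2026).

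The original proof handles the two parts separately. For the first, it differentiates an inclusion–exclusion formula with $2^d$ terms. For the second, it differentiates orthant probabilities, tracks their signs and then derives a relation between the slopes of the two branches in order to cancel a product of derivatives. McNeil and Nešlehová (2026, Theorem 2) extend the second part to dependent randomizers and piecewise continuously differentiable maps. They partition the cube into cells, change variables on each cell and reassemble the distribution function. These are the two proofs we have studied in full, and they are our points of comparison.

Both papers record, before starting the multivariate calculation, that the stochastic inverse of a uniform variable is uniform. Our observation is that this fact makes the calculation unnecessary. The tools involved are classical. The behaviour of a density that depends on the data only through a statistic is familiar from the theory of sufficiency (Halmos and Savage, 1949). The sum over preimages is a Frobenius–Perron operator, as in Lasota and Yorke (1973). Cutting the unit square along a graph, as in Lemma 1 below, underlies the generalized baker's transformations of Bose (1989). What we contribute is the way these ideas shorten the proof.

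Section 2 explains the argument in the symmetric case and Section 3 states the general results. Section 4 applies the same identity to dependent randomizers and Section 5 concludes. Proofs are collected in Appendix A. The complete proof of the main theorem consists of Section 3.2 together with A.2 and A.4.

## 2 A motivating case

Throughout, $I=[0,1]$, 'uniform' means uniform on $I$, and scalar maps act on vectors componentwise.

Take $\mathcal V(u)=|2u-1|$. Let $S(v,w)$ equal $(1-v)/2$ if $w\le 1/2$ and $(1+v)/2$ otherwise. Two properties are evident:

(i) $\mathcal V(S(v,w))=v$;

(ii) $S$ maps a pair of independent uniform variables to a uniform variable.

Suppose that $\mathbf V$ has density $c_{\mathbf V}$ on $I^d$ and that $\mathbf W$ is an independent vector of iid uniform variables. For $\mathbf U=S(\mathbf V,\mathbf W)$ and a Borel set $B\subseteq I^d$ we have

$$
\begin{aligned}
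\mathbb P(\mathbf U\in B)&=\iint 1_B\big(S(\mathbf v,\mathbf w)\big)\,c_{\mathbf V}(\mathbf v)\,d\mathbf w\,d\mathbf v\\
&=\iint 1_B\big(S(\mathbf v,\mathbf w)\big)\,c_{\mathbf V}\big(\mathcal V(S(\mathbf v,\mathbf w))\big)\,d\mathbf w\,d\mathbf v
=\int_B c_{\mathbf V}\big(\mathcal V(\mathbf u)\big)\,d\mathbf u,
\end{aligned}
$$

using first (i) and then (ii) in each coordinate. Although the components of $\mathbf V$ may be dependent, the integral is taken with respect to Lebesgue measure, under which the coordinates are independent. This is why a univariate property is enough. The symmetry of $\mathcal V$ served only to make (ii) obvious.

## 3 V-transforms

**Definition 1 (v-transform).** Let $0<\delta<1$. Let $\mathcal V:I\to I$ be continuous, decreasing strictly from 1 to 0 on $[0,\delta]$ and increasing strictly from 0 to 1 on $[\delta,1]$. Write $a:I\to[0,\delta]$ and $b:I\to[\delta,1]$ for the inverses of the two branches. Then $\mathcal V$ is a *v-transform* with *fulcrum* $\delta$ if it has the *square property*

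$$
b(v)-a(v)=v,\qquad v\in I. \tag{1}
$$

These are the five properties listed in Lemma 2 of McNeil (2021), where $a$ is denoted by $\mathcal V^{-1}$.

### 3.1 Characterization by generators

The first result describes the class of maps under discussion. It is not used in the proof of the main theorem.

**Theorem 1.** *The v-transforms with fulcrum $\delta$ are exactly the maps*

$$
\mathcal V(u)=
\begin{cases}
(1-u)-(1-\delta)\,\Psi\!\left(\dfrac u\delta\right), & u\le\delta,\\[2mm]
u-\delta\,\Psi^{-1}\!\left(\dfrac{1-u}{1-\delta}\right), & u>\delta,
\end{cases} \tag{2}
$$

*in which the generator $\Psi$ is a continuous, strictly increasing distribution function on $I$.*

It helps to set $h(u)=1-(1-\delta)\Psi(u/\delta)$. As $\Psi$ runs through the generators, $h$ runs through the decreasing homeomorphisms from $[0,\delta]$ onto $[\delta,1]$, and (2) becomes

$$
\mathcal V(u)=h(u)-u\quad(u\le\delta),\qquad \mathcal V(u)=u-h^{-1}(u)\quad(u\ge\delta). \tag{3}
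$$

**Remark 1.** McNeil first constructs v-transforms from a strictly increasing, absolutely continuous distribution function $F$, a change point $\mu$ and a profile $g$, which is an increasing homeomorphism of $[0,\infty)$. His defining formula is (3) with $\delta=F(\mu)$ and $h(u)=F(\mu+g(\mu-F^{-1}(u)))$, where $h(0)=1$. Definition 1 therefore covers all maps obtained in that way.

### 3.2 Stochastic inversion

Apart from basic integration theory, we use one result from analysis: a Lipschitz function on a compact interval is differentiable almost everywhere, and its increments are the integrals of its derivative (Rudin, 1987, Theorem 7.20).

For $s<t$, the positive numbers $a(s)-a(t)$ and $b(t)-b(s)$ add up to $t-s$ by (1). Hence $a$ and $b$ are Lipschitz with constant 1. At the points of $(0,1)$ where $a$ is differentiable, we define the *conditional down probability* by

$$
\Delta(v)=-a'(v)\in[0,1],\qquad\text{so that}\qquad 1-\Delta(v)=b'(v). \tag{4}
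$$

The difference quotients of $\mathcal V$ at $a(v)$ are the reciprocals of those of $a$ at $v$. Thus (4) agrees with McNeil's formula $\Delta(v)=-1/\mathcal V'(a(v))$, an infinite slope giving the value zero. On the remaining null set we put $\Delta=\delta$; the choice is immaterial.

**Definition 2 (Stochastic inversion function).** For $v,w\in I$ let

$$
S(v,w)=\begin{cases}a(v), & w\le\Delta(v),\\ b(v), & w>\Delta(v).\end{cases}
$$

By construction $\mathcal V(S(v,w))=v$, which is property (i) of Section 2. Property (ii) is Proposition 4 of McNeil (2021), and we prove it directly in A.2.

**Lemma 1.** *If $V$ and $W$ are independent and uniform, then $S(V,W)$ is uniform.*

### 3.3 Copulas and their densities

The lemma immediately identifies the joint law of a uniform variable and its v-transform.

**Theorem 2.** *Let $U$ be uniform and let $V=\mathcal V(U)$.*

1. *The pair $(U,V)$ has the copula $C(u,v)=\min\{\max\{u-a(v),0\},v\}$ as its distribution function.*
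2. *Given $V=v$, the variable $U$ takes the values $a(v)$ and $a(v)+v$ with probabilities $\Delta(v)$ and $1-\Delta(v)$. Both values equal $\delta$ when $v=0$.*
3. *$\mathbb E(\Delta(V))=\delta$.*

To state the main theorem we label the preimages of a point $\mathbf v\in I^d$ by $\mathbf j\in\{1,2\}^d$. Let $\mathbf u_{\mathbf j}(\mathbf v)$ have $i$th component $a(v_i)$ if $j_i=1$ and $b(v_i)=a(v_i)+v_i$ if $j_i=2$. Give it the weight

$$
q_{\mathbf j}(\mathbf v)=\prod_{i:\,j_i=1}\Delta(v_i)\prod_{i:\,j_i=2}\big(1-\Delta(v_i)\big).
$$

**Theorem 3 (Main theorem).** *Let $\mathcal V$ be any v-transform.*

1. *If $\mathbf U$ has copula density $c_{\mathbf U}$, then $\mathbf V=\mathcal V(\mathbf U)$ has copula density*
$$
c_{\mathbf V}(\mathbf v)=\sum_{\mathbf j\in\{1,2\}^d}q_{\mathbf j}(\mathbf v)\,c_{\mathbf U}\big(\mathbf u_{\mathbf j}(\mathbf v)\big). \tag{5}
$$
2. *If $\mathbf V$ has copula density $c_{\mathbf V}$, and $W_1,\ldots,W_d$ are iid uniform and independent of $\mathbf V$, then $\mathbf U=S(\mathbf V,\mathbf W)$ has copula density*
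$$
c_{\mathbf U}(\mathbf u)=c_{\mathbf V}\big(\mathcal V(u_1),\ldots,\mathcal V(u_d)\big). \tag{6}
$$

As usual, densities are determined up to null sets. The original statement assumes that both vectors have densities, whereas here the existence of the second density is part of the conclusion. The proof is unchanged if each coordinate has its own v-transform.

Both parts come from the identity

$$
\int_{I^d} f\big(\mathbf u,\mathcal V(\mathbf u)\big)\,d\mathbf u=\int_{I^d}\int_{I^d} f\big(S(\mathbf v,\mathbf w),\mathbf v\big)\,d\mathbf w\,d\mathbf v, \tag{7}
$$

valid for every Borel function $f\ge0$ on $I^d\times I^d$. For part 1 we put a density in the first argument of $f$ and an indicator in the second. For part 2 we exchange them.

**Remark 2.** Theorem 1 permits a generator with $\Psi'=0$ almost everywhere. In that case $\int_0^\delta|\mathcal V'(u)|\,du=\delta<1$, although the left branch falls from 1 to 0, so the substitution $dv=|\mathcal V'(u)|\,du$ is invalid. Our argument covers such generators without extra work, because it differentiates only the inverse branches, which are always Lipschitz.

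## 4 Dependent randomizers

A third choice of $f$ in (7) deals with arbitrary dependence between the choices of branch. Let $J(\mathbf u)\in\{1,2\}^d$ have $i$th component 1 if $u_i\le\delta$ and 2 otherwise.

**Proposition 1.** *Let $\mathbf U$ have uniform margins and suppose that $\mathbf V=\mathcal V(\mathbf U)$ has density $c_{\mathbf V}$. Write $p_{\mathbf j}(\mathbf v)=\mathbb P(J(\mathbf U)=\mathbf j\mid\mathbf V=\mathbf v)$. Set $r_{\mathbf j}=p_{\mathbf j}/q_{\mathbf j}$ where $q_{\mathbf j}>0$ and $r_{\mathbf j}=0$ elsewhere. Then $\mathbf U$ has density*

$$
c_{\mathbf U}(\mathbf u)=c_{\mathbf V}\big(\mathcal V(\mathbf u)\big)\,r_{J(\mathbf u)}\big(\mathcal V(\mathbf u)\big). \tag{8}
$$

By Lemma 1, this applies to $\mathbf U=S(\mathbf V,\mathbf W)$ whenever $\mathbf V$ has a copula density and each $W_i$ is uniform and independent of $V_i$. For continuously differentiable branches, it is the v-transform case of Theorem 2 of McNeil and Nešlehová (2026). Their theorem also covers maps with more branches, which we do not consider.

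## 5 Conclusion

We have shown that the copula density theorem for v-transforms follows from two univariate properties of stochastic inversion: it is undone by the v-transform and it preserves uniformity. Together they give the identity (7), from which each half of the theorem is obtained by one choice of integrand. The inclusion–exclusion formula, mixed partial derivatives and cellwise changes of variable of the earlier proofs are not needed, and the argument applies to every v-transform.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We work with the equivalent form (3). If $\mathcal V$ is a v-transform, then $h=b\circ a^{-1}$ is a decreasing homeomorphism from $[0,\delta]$ onto $[\delta,1]$. Writing (1) in terms of $u=a(v)$ gives the first formula in (3), and writing it in terms of $u=b(v)$ gives the second.

Conversely, let $h$ be any such homeomorphism. Then $h(u)-u$ falls continuously and strictly from 1 to 0 on $[0,\delta]$, while $u-h^{-1}(u)$ rises continuously and strictly from 0 to 1 on $[\delta,1]$. For $u\le\delta$ we have $\mathcal V(h(u))=h(u)-u=\mathcal V(u)$. Taking $u=a(v)$ shows that $h(u)=b(v)$ and that (1) holds. ∎

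### A.2 Proof of Lemma 1

Put $U=S(V,W)$ and fix $t\in I$. Since $a\le\delta\le b$, with $a$ strictly decreasing and $b$ strictly increasing, (4) gives

$$
\begin{aligned}
\mathbb P\big(U<a(t)\big)&=\mathbb P\big(V>t,\ W\le\Delta(V)\big)=-\int_t^1a'(v)\,dv=a(t),\\
\mathbb P\big(U>b(t)\big)&=\mathbb P\big(V>t,\ W>\Delta(V)\big)=\int_t^1b'(v)\,dv=1-b(t).
\end{aligned}
$$

As $t$ varies, $a(t)$ covers $[0,\delta]$ and $b(t)$ covers $[\delta,1]$. Hence $U$ is uniform. ∎

Since $\mathcal V(U)=V$, this also shows that $\mathcal V$ preserves uniformity.

### A.3 Proof of Theorem 2

The event $\{V\le v\}$ equals $\{a(v)\le U\le a(v)+v\}$, and intersecting it with $\{U\le u\}$ gives part 1. Let $W$ be uniform and independent of $V$. By Lemma 1, the pair $(U,\mathcal V(U))$ has the same law as $(S(V,W),V)$, which gives part 2. Finally, $\int_0^1\Delta(v)\,dv=a(0)-a(1)=\delta$. ∎

### A.4 Proof of Theorem 3

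Under Lebesgue measure on $I^d\times I^d$ the pairs $(v_i,w_i)$ are independent. By Lemma 1, $S(\mathbf v,\mathbf w)$ is therefore uniformly distributed on $I^d$. Since $\mathcal V(S(\mathbf v,\mathbf w))=\mathbf v$, this proves (7). Now let $B\subseteq I^d$ be a Borel set.

1. Taking $f(\mathbf u,\mathbf v)=c_{\mathbf U}(\mathbf u)1_B(\mathbf v)$ in (7) gives
$$
\mathbb P\big(\mathcal V(\mathbf U)\in B\big)=\int_B\left(\int_{I^d}c_{\mathbf U}\big(S(\mathbf v,\mathbf w)\big)\,d\mathbf w\right)d\mathbf v .
$$
The inner integral is the sum in (5), because a uniformly distributed $\mathbf w$ selects the branches $\mathbf j$ with probability $q_{\mathbf j}(\mathbf v)$.

2. Taking $f(\mathbf u,\mathbf v)=1_B(\mathbf u)c_{\mathbf V}(\mathbf v)$ in (7) gives
$$
\int_B c_{\mathbf V}\big(\mathcal V(\mathbf u)\big)\,d\mathbf u=\mathbb P\big(S(\mathbf V,\mathbf W)\in B\big),
$$
because $(\mathbf V,\mathbf W)$ has density $(\mathbf v,\mathbf w)\mapsto c_{\mathbf V}(\mathbf v)$. This is (6).

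In both cases the margins are uniform by A.2, so the densities are copula densities. ∎

### A.5 Proof of Proposition 1

Take $f(\mathbf u,\mathbf v)=1_B(\mathbf u)c_{\mathbf V}(\mathbf v)r_{J(\mathbf u)}(\mathbf v)$ in (7). The left side is the integral over $B$ of the function in (8). We have $J(\mathbf u_{\mathbf j}(\mathbf v))=\mathbf j$ for $\mathbf v\in(0,1]^d$, and $\mathbf U=\mathbf u_{J(\mathbf U)}(\mathbf V)$. The right side is therefore

$$
\sum_{\mathbf j}\int_{\{q_{\mathbf j}>0\}}1_B\big(\mathbf u_{\mathbf j}(\mathbf v)\big)\,p_{\mathbf j}(\mathbf v)\,c_{\mathbf V}(\mathbf v)\,d\mathbf v=\mathbb P\big(\mathbf U\in B,\ q_{J(\mathbf U)}(\mathbf V)>0\big).
$$

If $q_{J(\mathbf U)}(\mathbf V)=0$, then some $U_i$ lies in the set

$$
N=\{u\le\delta:\Delta(\mathcal V(u))=0\}\cup\{u>\delta:\Delta(\mathcal V(u))=1\}.
$$

By (7) with $d=1$, the Lebesgue measure of $N$ is $\int_{\{\Delta=0\}}\Delta\,dv+\int_{\{\Delta=1\}}(1-\Delta)\,dv=0$. Since each $U_i$ is uniform, the probability above equals $\mathbb P(\mathbf U\in B)$. ∎
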